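\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ls}{\lesssim}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[2]{\smallskip\noindent{\bf Step #1:} {\em #2}}
\begin{document}

\begin{center}
{\bf ERROR ESTIMATES FOR DISCRETE APPROXIMATIONS OF SWEEPING PROCESSES\\ WITH CONTROLLED MOVING SETS AND STRONGLY CONVEX COSTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study a Bolza problem for a perturbed sweeping process over a controlled polyhedron given by $m$ inequalities. Cao, Colombo, Mordukhovich and Nguyen proved that the solutions of its penalized Euler discretizations converge strongly to a given relaxed local minimizer whose velocities and control have bounded variation. We obtain a rate of convergence, with no regularity assumption on the minimizer. We assume that the data are $C^2$, the perturbation is affine in a control from a convex compact set, the running cost is strongly convex with quadratic growth in the control and velocities, and the optimal polyhedron always has nonempty interior. With $k$ uniform steps, the cost error and the squared $W^{1,2}\times L^2$ error are then $O(k^{-1}(\log k)^{m-1})$. For each $m\ge4$, an example shows that bounded variation can fail under these assumptions and that the power of the logarithm in the second estimate cannot be less than $m-3$. For general Lipschitzian perturbations and compact control sets, we also determine all strong limits of discrete feasible solutions, without any constraint qualification.

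\smallskip
\noindent{\em Key words.} Optimal control, Sweeping process, Discrete approximation, Error estimates, Regularity of minimizers

\noindent{\em AMS Subject Classifications}: 49M25; 49N60; 49J53; 34A60

\section{Problem Formulation and Discussion of the Results}

In Moreau's {\em sweeping process} \cite{mor}, a point is carried along by a moving convex set. We consider the controlled version formulated in \cite{ccmn}. Write $z=(x,a,b)\in\R^n\times\R^{mn}\times\R^m$ with $a=(a_1,\ldots,a_m)$ and $m\ge1$. Problem $(P)$ is to
\begin{equation}
\text{minimize}\quad J[z,u]:=\varphi(x(T))+\int_0^T\ell\big(t,z(t),u(t),\dot z(t)\big)\,dt
\end{equation}
over $z\in W^{1,2}$ and $u\in L^2$ subject to the dynamics
\begin{equation}\label{sweep}
\dot x(t)\in-N\big(x(t);C(t)\big)+g\big(x(t),u(t)\big)\ \text{ a.e.},\qquad C(t):=\{x\mid\la a_i(t),x\ra\le b_i(t),\ i=1,\ldots,m\},
\end{equation}
and the constraints
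\begin{equation}\label{constr}
z(0)=z_0,\qquad u(t)\in U\subset\R^d\ \text{ a.e.},\qquad|a_i(t)|=1\ \text{ and }\ x(t)\in C(t)\ \text{ for all }i,t.
\end{equation}
Here $N$ is the normal cone of convex analysis. Pairs $(z,u)$ satisfying \eqref{sweep} and \eqref{constr} are called {\em feasible}.

The {\em method of discrete approximations} of \cite{m95} was adapted to controlled polyhedra in \cite{chhm} and to $(P)$ in \cite{ccmn}. Under a Slater condition, \cite[Theorem~4.1]{ccmn} approximates a feasible pair strongly by explicit Euler solutions on suitably chosen partitions. Then \cite[Theorem~5.2]{ccmn} gives strong convergence of discrete optimal solutions to a relaxed local minimizer. Both results assume that $\dot z$ and $u$ have {\em bounded variation} (BV), and the second gives no rate.

The BV assumption is retained in the sequel \cite{ccmn2} and in recent work on prox-regular and implicit processes \cite{cmnp,dmn}. Convergence under endpoint constraints is proved in \cite{hjm}, and convergence of a different numerical method in \cite{nour}. Rates are known for uncontrolled sweeping processes \cite{bv}, and for state constrained control of smooth ODEs under independence and second-order coercivity conditions \cite{dh}. We know of no published error estimate for the discrete optimal solutions associated with $(P)$.

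This paper has three results.

\smallskip\noindent{\bf(i)} For compact $U$ and Lipschitzian $g$, the strong limits of discrete feasible pairs are {\em exactly} the pairs that satisfy \eqref{constr} and obey \eqref{sweep} at almost all times when $C(t)$ has interior points (Theorem~\ref{feas}). In particular, \cite[Theorem~4.1]{ccmn} holds without the BV and Slater assumptions, on arbitrary partitions, and with exact normalization of the $a_i$.

\smallskip\noindent{\bf(ii)} The main result, Theorem~\ref{main}, concerns smooth control-affine problems with strongly convex running costs, under the Slater condition; see (H1)--(H4) below. Every intermediate local minimizer is then Lipschitzian, and its velocities and control have the $L^2$ modulus of continuity of a BV function up to a logarithmic factor. The discrete optimal solutions converge with {\em squared error} $O(k^{-1}(\log k)^{m-1})$. No linear independence, strict complementarity, second-order sufficient condition, or assumption on the contact times is needed.

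\smallskip\noindent{\bf(iii)} For $m\ge4$, a minimizer of such a problem may fail to satisfy the BV assumption, and the exponent $m-1$ cannot be replaced by a number below $m-3$ (Theorem~\ref{sharp}).

\smallskip
The assumptions on the {\em data} in (ii) are stronger than those of \cite[Theorem~5.2]{ccmn}. We claim no rate for nonconvex problems or under endpoint or velocity constraints, and we do not determine the best exponent in $[m-3,m-1]$.

Several tools are borrowed. Recovering $b$ from prescribed slacks comes from \cite{chhm,ccmn}. Changes of time are a classical route to Lipschitz regularity; see \cite{cv,aab}. The defect in Section~\ref{reg} is built on the regularized gap function of \cite{fuk}, and the arguments there are modeled on Caccioppoli inequalities and Whitney decompositions. The example is inspired by spiral paths in an orthant \cite{bek} and by nested Zeno trajectories \cite{am}.

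Section~\ref{prel} lists the assumptions, and Section~\ref{secfeas} proves (i). The main theorem is stated in Section~\ref{secmin} and proved in Sections~\ref{secmin}--\ref{secerr}. Section~\ref{secex} contains the example.

\section{Assumptions and Preliminaries}\label{prel}

We put $\zeta:=(u,\dot z)$ and write $\ell(t,z,\zeta)$. Since $z(0)$ is fixed, $\|\zeta-\zeta'\|_2$ is equivalent to the $W^{1,2}\times L^2$ distance. Assumption (H1) below is always in force. The others are used for local minimizers.

\smallskip\noindent{\bf(H1)} $U$ is nonempty and compact, and $g$ is Lipschitzian on $\R^n\times U$.

\noindent{\bf(H2)} $U$ is convex, $g(x,u)=g_0(x)+g_1(x)u$, and $g_0,g_1,\varphi,\ell$ are of class $C^2$.

\noindent{\bf(H3)} For each bounded set of points $(t,z)$ there is $\mu>0$ such that, on this set and for all $\zeta$,
\[
\mu\,{\rm Id}\le\nabla^2_\zeta\ell\le\mu^{-1}{\rm Id},\qquad|\nabla_{(t,z)}\ell|\le\mu^{-1}(1+|\zeta|^2).
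\]

\noindent{\bf(H4)} The polyhedron $\bar C(t)$ of the reference pair $(\bar z,\bar u)$ has nonempty interior for every $t\in[0,T]$.

\smallskip
For instance, (H3) holds for $\ell=\ell_0(t,z)+\frac12|\zeta|^2$. Condition (H4) is equivalent to the Slater condition of \cite{ccmn}; see \cite[Proposition~1]{hjm}.

Let $A$ be the matrix with rows $a_i$. The {\em slack} is $s:=b-Ax$, and $I(s):=\{i\mid s_i=0\}$. Inclusion \eqref{sweep} means that, for a measurable $\eta$,
\[
\dot x=g(x,u)-A^*\eta,\qquad\eta\ge0,\quad s\ge0,\quad\eta_is_i=0.
\]
On a partition $0=t_0<t_1<\ldots<T$, a {\em discrete feasible pair} consists of points $z_j$ starting at $z_0$ and controls $u_j\in U$ such that, for some $\eta_j$,
\begin{equation}\label{euler}
\frac{x_{j+1}-x_j}{t_{j+1}-t_j}=g(x_j,u_j)-A_j^*\eta_j,\qquad\eta_j\ge0,\quad\eta_{ij}s_{ij}=0,
\end{equation}
with $s_j\ge0$ and $|a_{ij}|=1$ at all nodes. We extend $z_j$ piecewise linearly and $u_j,\eta_j$ piecewise constantly, and denote by $\zeta_j$ the value of $\zeta$ on $(t_j,t_{j+1})$. The {\em reaction} $w$ is $A^*\eta$ in continuous time and $A_j^*\eta_j$ in discrete time.

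The notation $X\ls Y$ or $X=O(Y)$ refers to constants that depend only on the data and the reference pair. We write $X\asymp Y$ if $X\ls Y\ls X$.

\begin{definition}[intermediate local minimizers \cite{m95,ccmn}]
A feasible pair $(\bar z,\bar u)$ is an {\sc intermediate local minimizer} (i.l.m.) if $J[z,u]\ge\bar J:=J[\bar z,\bar u]$ for all feasible pairs in a $W^{1,2}\times L^2$ neighborhood of it. It is {\sc strict} if equality holds there only for $(\bar z,\bar u)$.
\end{definition}

\begin{lemma}[weak limits]\label{weak}
Let the pairs $(z^k,u^k)$ be feasible, or discrete feasible on partitions whose steps tend to zero. If $z^k\to z$ uniformly and $w^k\to w$ weakly in $L^2$, then $w(t)\in N(x(t);C(t))$ for a.e.\ $t$ with ${\rm int}\,C(t)\ne\emptyset$.
\end{lemma}
\pf Clearly $x(t)\in C(t)$. Fix $y\in\mathbb Q^n$ and a compact subset of the relatively open set $\{t\mid\la a_i(t),y\ra<b_i(t)\text{ for all }i\}$. For large $k$ we have $\la w^k(t),y-x^k(t')\ra\le0$ a.e.\ on this subset, where $t'$ is $t$ or the preceding node. Hence $\la w(t),y-x(t)\ra\le0$ a.e.\ there. It remains to note that the rational interior points are dense in $C(t)$ when ${\rm int}\,C(t)\ne\emptyset$. \qed

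We also use Gordan's alternative. If $x\in C(t)$, then ${\rm int}\,C(t)=\emptyset$ if and only if a nontrivial nonnegative combination of the normals active at $x$ vanishes.

\begin{lemma}[localization]\label{loc}
Let $(\bar z,\bar u)$ be an i.l.m.\ and let {\rm(H1)--(H4)} hold. There is $r>0$ with the following properties.

{\rm(a)} If $|z-\bar z(t)|\le r$ for some $t$, $\eta\ge0$, and $\eta_i=0$ whenever $s_i>r$, then $|\eta|\ls|A^*\eta|$.

{\rm(b)} $J[z,u]\ge\bar J$ for all feasible pairs with $\|z-\bar z\|_\infty\le r$. If $z=\bar z$ or the i.l.m.\ is strict, equality implies $(z,u)=(\bar z,\bar u)$.
\end{lemma}
\pf If (a) failed for every $r$, compactness would give a time $t$ and a unit vector $\eta\ge0$ supported in $I(\bar s(t))$ with $\bar A(t)^*\eta=0$. This contradicts (H4).

For (b), the controls $u$ with $(\bar z,u)$ feasible form a convex set, on which $J[\bar z,\cdot]$ is strictly convex. So $\bar u$ is its only minimizer there. Take feasible pairs with $z^k\to\bar z$ uniformly and $J[z^k,u^k]\le\bar J$. By (H3), a subsequence of $\zeta^k$ converges weakly to some $\zeta=(u,\dot{\bar z})$. The pair $(\bar z,u)$ is feasible by (H2), (H4) and Lemma~\ref{weak}. By (H3), replacing $\ell(t,z^k,\zeta^k)$ with $\ell(t,\bar z,\zeta^k)$ changes the cost by $o(1)$. Strong convexity then gives
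\[
\bar J\ge J[\bar z,u]+\tfrac\mu2\limsup\|\zeta^k-\zeta\|_2^2 .
\]
Hence $u=\bar u$ and the convergence is strong. Thus, for small $r$, every feasible pair with $\|z-\bar z\|_\infty\le r$ and $J[z,u]\le\bar J$ lies in the neighborhood from the definition of an i.l.m. This proves (b). \qed

\section{Strong Limits of Discrete Feasible Solutions}\label{secfeas}

\begin{theorem}[characterization of strong limits]\label{feas}
Assume {\rm(H1)}, and fix any sequence of partitions whose largest steps tend to zero. A pair $(z,u)\in W^{1,2}\times L^2$ is the strong limit of discrete feasible pairs on these partitions if and only if it satisfies \eqref{constr} and the inclusion in \eqref{sweep} holds for a.e.\ $t$ with ${\rm int}\,C(t)\ne\emptyset$. In particular, every feasible pair is such a limit.
\end{theorem}
\pf Necessity follows from Lemma~\ref{weak}. For sufficiency, put $w:=g(x,u)-\dot x$ and fix $\ve\in(0,1)$.

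\step{1}{Tilting the normals.} Choose a smooth $\tilde w$ with $\tilde w(0)=0$ and $\|w-\tilde w\|_2<\ve$. The functions
\[
a_i^\delta:=(a_i+\delta\tilde w)/|a_i+\delta\tilde w|
\]
have the prescribed initial values and tend to $a_i$ in $W^{1,2}$ as $\delta\downarrow0$. Let $K^\delta(t)$ be the convex cone generated by $a_i^\delta(t)$, $i\in I(s(t))$.

If ${\rm int}\,C(t)=\emptyset$, a convex combination of the active $a_i(t)$ vanishes, and so $\tilde w(t)\in K^\delta(t)$. For almost every other $t$ we have $w(t)\in K^0(t)$, and so ${\rm dist}(w(t),K^\delta(t))\to0$. This distance is at most $|w(t)|$. By dominated convergence and measurable selection, we find $\hat a=a^\delta$ and a measurable $\eta\ge0$ with
\[
\eta_is_i=0,\qquad\|\hat a-a\|_{W^{1,2}}<\ve,\qquad\|w-\hat A^*\eta\|_2<\ve .
\]
Replacing $\eta$ by zero where it is very large, we may assume that it is bounded.

\step{2}{Discretizing.} Let $\rho_k\to0$ be the largest oscillation of a component of $s$ on an interval of the $k$th partition. Put $\lambda_{ik}:=s_i(0)/(s_i(0)-\rho_k)$ if $s_i(0)>0$, and $\lambda_{ik}:=1$ otherwise. For large $k$, the functions $\hat s_i^k:=\lambda_{ik}(s_i-\rho_k)^+$ start at $s_i(0)$. They converge to $s_i$ in $W^{1,2}$, because $\dot s_i=0$ a.e.\ on $\{s_i=0\}$.

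Let $\eta_j$ be the mean of $\eta$ over $[t_j,t_{j+1}]$, and let $u_j$ be a point of $U$ nearest to the mean of $u$. These step functions converge to $\eta$ and $u$ in $L^2$. Put $a_j:=\hat a(t_j)$, compute $x_j$ from the equation in \eqref{euler}, and set $b_j:=\hat s^k(t_j)+A_jx_j$. If $\eta_{ij}>0$, then $s_i$ has a zero in $[t_j,t_{j+1}]$, so $\hat s^k_i(t_j)=0$. The pair is therefore discrete feasible.

Gronwall's inequality gives $\limsup\|x^k-x\|_{W^{1,2}}\ls\ve$. Multiplication is a bounded bilinear operation on $W^{1,2}$, and the interpolation operators are uniformly bounded and converge strongly to the identity. So the same estimate holds for $a^k$ and $b^k$. A diagonal choice with $\ve\downarrow0$ completes the proof. \qed

The limit set can be larger than the feasible set. For $n=m=2$, $g=0$, $b=0$ and constant $a_2=-a_1$, the process stays at rest. Yet every $W^{1,2}$ motion from $x_0$ along the line $C$ is a strong limit.

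\section{Discrete Approximation for Local Minimizers}\label{secmin}

From now on $h=T/k$ and $t_j=jh$. Put
\[
J_k[z,u]:=\varphi(x_k)+h\sum_{j<k}\ell(t_j,z_j,\zeta_j).
\]
Given an i.l.m.\ $(\bar z,\bar u)$ and $\ve>0$, problem $(P_k)$ is to minimize $J_k[z,u]+\frac12\|\zeta-\bar\zeta\|_2^2$ over the discrete feasible pairs with
\[
\sum_{j<k}\int_{t_j}^{t_{j+1}}|(z_j,u_j)-(\bar z(t),\bar u(t))|^2dt\le\frac\ve2,\qquad\|\dot z-\dot{\bar z}\|_2^2\le\frac\ve2 .
\]
This is the problem of \cite[Section~5]{ccmn} with two changes. The constraints $|a_{ij}|=1$ are not relaxed. Also, $u_0$ is not prescribed, since $\bar u$ is only measurable.

\begin{theorem}[regularity of minimizers and rate of convergence]\label{main}
Let $(\bar z,\bar u)$ be an i.l.m.\ for $(P)$, let {\rm(H1)--(H4)} hold, and put $\gamma_k:=k^{-1}(\log k)^{m-1}$.

{\rm(i)} The arc $\bar z$ is Lipschitzian, and for all small $\tau>0$,
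\begin{equation}\label{besov}
\int_0^{T-\tau}|\bar\zeta(t+\tau)-\bar\zeta(t)|^2dt\ls\tau\Big(\log\frac1\tau\Big)^{m-1}.
\end{equation}

{\rm(ii)} Fix a sufficiently small $\ve>0$. For all large $k$, problem $(P_k)$ has optimal solutions, and each of them satisfies
\begin{equation}\label{rate}
\|\bar z^k-\bar z\|_{W^{1,2}}^2+\|\bar u^k-\bar u\|_2^2+\big|J_k[\bar z^k,\bar u^k]-\bar J\big|\ls\gamma_k .
\end{equation}

{\rm(iii)} If the i.l.m.\ is strict, then for such $\ve$ and all large $k$ the minimum of $J_k$ alone under the constraints of $(P_k)$ is $\bar J+O(\gamma_k)$.
\end{theorem}

These assumptions are in force through Section~\ref{secerr}. The cost of $(P_k)$ contains $\bar\zeta$, whose regularity is not yet known, so we work with auxiliary problems. Let $\theta=1/(4T^2)$; for a strict i.l.m.\ we also allow $\theta=0$. Problem $(P_k^\theta)$ is to
\[
\text{minimize}\quad J_k[z,u]+\theta h\sum_{j<k}|z_j-\bar z(t_j)|^2
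\]
over the discrete feasible pairs with $\max_j|z_j-\bar z(t_j)|\le r$. This set is compact, since Lemma~\ref{loc}(a) bounds the multipliers for fixed $k$. It is nonempty for large $k$ by Theorem~\ref{feas}. Let $(z^k,u^k)$ be an optimal solution.

\begin{proposition}[convergence and Lipschitz bound]\label{lip}
We have $z^k\to\bar z$ uniformly, $\zeta^k\to\bar\zeta$ weakly in $L^2$, and $\max_j|\zeta^k_j|\ls1$ for large $k$. In particular, $\bar z$ is Lipschitzian.
\end{proposition}
\pf By Theorem~\ref{feas} and (H3), the upper limit of the optimal values is at most $\bar J$, and so $\|\zeta^k\|_2\ls1$. Any weak cluster point $(z,u)$ satisfies $\|z-\bar z\|_\infty\le r$. Its polyhedra have nonempty interior by Lemma~\ref{loc}(a), so it is feasible by Lemma~\ref{weak}. Lower semicontinuity gives $J[z,u]+\theta\|z-\bar z\|_2^2\le\bar J$. Hence $(z,u)=(\bar z,\bar u)$ by Lemma~\ref{loc}(b).

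Drop the superscript $k$ and let $M:=\max_j|\zeta_j|=|\zeta_l|$. Then $hM^2\ls1$. Fix an integer $q\ge1$, and replace step $l$ by $2q$ steps with control $u_l$ as follows.
\begin{itemize}
\item In the first $q$ steps, keep $(a,s)=(a_l,s_l)$ and use the multiplier $\eta_l/q$.
\item In the next $q$ steps, use $\eta=0$ and move to $(a_{l+1},s_{l+1})$ at constant speed, $s$ along a segment and each normal along a shortest great circle arc.
\end{itemize}
Continue with the old data $(a_j,s_j,\eta_j,u_j)$, delayed by $2q-1$ steps, and stop at time $T$. Recompute $x$ from \eqref{euler} and put $b=s+Ax$. Each node moves by $O(qh(1+M))$, which tends to zero. So the new pair is feasible for $(P_k^\theta)$ when $k$ is large.

We compare costs, with constants independent of $q$. The removed step costs at least $c_1hM^2-O(h)$ with $c_1>0$. The inserted steps have speed $O(1+M/q)$ and total cost $O(hq+hM^2/q)$. By Gronwall's inequality, in a delayed step the point $(t,z)$ changes by $O(qh)$ and $\zeta_j$ changes by $O(qh(1+|\zeta_j|))$. By (H3), these changes cost $O(qh)$ in total. Dropping the last steps raises the cost by at most $O(qh)$, since $\ell$ is bounded below for bounded $(t,z)$. The terminal and penalty terms change by $O(qh(1+M))$. Optimality now gives
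\[
c_1M^2\le c_2\big(M^2/q+q(1+M)\big).
\]
Taking $q\ge2c_2/c_1$ bounds $M$. \qed

\section{Regularity of Discrete Optimal Solutions}\label{reg}

In this section $k$ is large, $(z,u)$ is the solution of $(P_k^\theta)$ chosen above, and $I_j:=I(s_j)$.

\subsection*{Slack coordinates and frozen problems}

We take $y=(x,a,s)$ as the state, so that $z=Z(y):=(x,a,s+Ax)$, and $\xi=(v,\omega,\eta,u)$ as the control. With $P(a_i):={\rm Id}-a_ia_i^*$, consider the system
\[
x_{j+1}=x_j+h\big(g(x_j,u_j)-A_j^*\eta_j\big),\qquad a_{i,j+1}=\frac{a_{ij}+hP(a_{ij})\omega_{ij}}{\sqrt{1+h^2|P(a_{ij})\omega_{ij}|^2}},\qquad s_{j+1}=s_j+hv_j .
\]
Any controls with $u_j\in U$, $\eta_j\ge0$, $s_j\ge0$ and $\eta_{ij}s_{ij}=0$ generate a discrete feasible pair. By Proposition~\ref{lip} and Lemma~\ref{loc}(a), our solution is generated by uniformly bounded controls $\xi_j$.

Write the system as $y_{j+1}=y_j+hG(h,y_j,\xi_j)$. Write the cost of step $j$, including the penalty, as $h\Lambda(h,t_j,y_j,\xi_j)$. The functions $G$ and $\Lambda$ extend to $h=0$. On bounded sets they are Lipschitzian in all variables, and so are their gradients in $(y,\xi)$. Here we use that $\bar z$ is Lipschitzian.

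Let $\Phi_j(y)$ be the remaining cost when the process starts from $y$ at node $j$ and uses $\xi_j,\ldots,\xi_{k-1}$, with the constraints ignored. By Gronwall's inequality, $\nabla\Phi_j$ and $\nabla^2\Phi_j$ are uniformly bounded on balls of a fixed radius around $y_j$. The vectors $p_j:=\nabla\Phi_j(y_j)$ satisfy $p_{j+1}-p_j=O(h)$.

For $f=(v,e)$ with $e=(\omega,w,u)\in\R^{mn}\times\R^n\times\R^d$, put $\dot y:=(g(x_j,u)-w,\omega,v)$. Define
\begin{align*}
Q_j(f)&:=\ell\big(t_j,z_j,u,\nabla Z(y_j)\dot y\big)+\la p_j,\dot y\ra,\\
R_j\xi&:=\big(v,(P(a_{ij})\omega_i)_i,A_j^*\eta,u\big),\qquad f_j=(v_j,e_j):=R_j\xi_j,\\
E_j(I)&:=\big\{(\omega,w,u)\mid\omega_i\perp a_{ij}\text{ for all }i,\ \ w\in\textstyle\sum_{i\in I}\R_+a_{ij},\ \ u\in U\big\}.
\end{align*}
The sets $E_j(I)$ are closed and convex, and they increase with $I$. The map $f\mapsto(u,\nabla Z(y_j)\dot y)$ is an affine bijection, uniformly Lipschitzian together with its inverse. Hence $\nabla^2Q_j\asymp{\rm Id}$. Up to a term independent of $\xi$,
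\begin{equation}\label{ham}
\Lambda(0,t_j,y_j,\xi)+\la p_j,G(0,y_j,\xi)\ra=Q_j(R_j\xi).
\end{equation}

A {\em window} is a set $W=\{\alpha,\ldots,\beta\}\subset\{0,\ldots,k-1\}$ of length $|W|:=h\,\#W\le\tau_0$, where $\tau_0\le\min\{1,T\}$ is a small constant. Put $I(W):=\bigcup_{j\in W}I_j$. When a window is fixed, we write
\[
S:=I(W),\qquad Q:=Q_\alpha,\qquad E:=E_\alpha,\qquad f_j^\circ=(v_j,e_j^\circ):=R_\alpha\xi_j .
\]
For $v\in\R^m$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere.

For small $\tau_0$ we have $s_{ij}\le r$ for all $i\in S$ and $j\in W$. So Lemma~\ref{loc}(a) lifts every $e\in E_j(I)$, $I\subset S$, to a triple $(\omega,\eta,u)$ of norm $O(|e|)$ with $\eta\ge0$ supported in $I$. In particular, each bounded point of $E_j(S)$ is within $O(|W|)$ of $E(S)$, and conversely. Also $f_j-f_j^\circ=O(|W|)$, and $\nabla Q_j-\nabla Q=O(|W|)$ on bounded sets.

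Consider a sequence $\tilde f_j=(\tilde v_j,\tilde e_j)$, $j\in W$, with slacks $\tilde s_\alpha=s_\alpha$ and $\tilde s_{j+1}=\tilde s_j+h\tilde v_j$. We call it a {\em $\nu$-modification} if the following hold.
\begin{itemize}
\item We have $\tilde s_j\ge0$, $\tilde s_{\beta+1}=s_{\beta+1}$, $\tilde e_j\in E(I(\tilde s_j)\cap S)$, and $|\tilde f_j|\le\bar c$.
\item It arises from $(f_j^\circ)$ by deleting at most $\nu\le\#W$ terms and inserting equally many, possibly at other places. The constraints active at the start of a retained step remain active at its new position.
\end{itemize}
The sequences constructed below are bounded by a constant that does not depend on $\tau_0$ or on the parameters $K,L$ used there. We take this constant as $\bar c$ and then choose $\tau_0$.

\begin{lemma}[almost minimality]\label{almost}
If $\tau_0$ is small enough, the following hold for every window.

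{\rm(a)} Every $\nu$-modification satisfies $\sum_WQ(f_j^\circ)\le\sum_WQ(\tilde f_j)+O(\nu|W|)$.

{\rm(b)} If $i\notin S$ and $j,j'\in W$, then $\partial_{v_i}Q(f_j^\circ)-\partial_{v_i}Q(f_{j'}^\circ)=O(|W|)$.

{\rm(c)} If $I_j=\emptyset$, then $\la\nabla_eQ_j(f_j),e_j-e\ra\ls h$ for bounded $e\in E_j(\emptyset)$.
\end{lemma}
\pf To prove (a), give each retained step its old control and lift the inserted terms to bounded controls. Keep the old controls outside $W$. The resulting pair is discrete feasible. Its nodes move by $O(\tau_0)$, so it is feasible for $(P_k^\theta)$.

Follow the old and new processes through $W$, matching the retained steps. The distance between their states is multiplied by at most $1+O(h)$ at a retained step. It grows by $O(h)$ at a deleted or inserted step. Hence the states and times of matched steps differ by $O(h\nu)$, and $\tilde y_{\beta+1}-y_{\beta+1}=O(h\nu)$. For $H=(G,\Lambda)$ this gives
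\[
h\sum_W\big[H(h,t_j,\tilde y_j,\tilde\xi_j)-H(h,t_j,y_j,\xi_j)\big]=h\sum_W\big[H(0,t_\alpha,y_\alpha,\tilde\xi_j)-H(0,t_\alpha,y_\alpha,\xi_j)\big]+O(h\nu|W|).
\]
Indeed, a matched pair contributes $O(h^2\nu)$ on the left and zero on the right, and freezing any other term costs $O(h|W|)$. The $G$-component of the left side is $\tilde y_{\beta+1}-y_{\beta+1}$. Since $h\nu\le|W|$,
\[
\Phi_{\beta+1}(\tilde y_{\beta+1})-\Phi_{\beta+1}(y_{\beta+1})=\la p_\alpha,\tilde y_{\beta+1}-y_{\beta+1}\ra+O(h\nu|W|).
\]
Now (a) follows from optimality and \eqref{ham}.

The gradient of the total cost with respect to $\xi_j$ is $h(R_j^*\nabla Q_j(f_j)+O(h))$. If $i\notin S$, we may add a small number of either sign to $v_{ij}$ and subtract it from $v_{ij'}$. This gives (b). Varying $(\omega_j,u_j)$ in the convex set $\R^{mn}\times U$ gives (c). \qed

\subsection*{The defect}

The next quantity measures how far step $j$ is from an optimal motion along the face on which all constraints in $S\supset I_j$ are active:
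\[
D_j(S):=|v_{j,S}|^2+\max_{e\in E_j(S)}\big\{\la\nabla_eQ_j(f_j),e_j-e\ra-|e_j-e|^2\big\},\qquad D(W):=\max_{j\in W}D_j(I(W)).
\]
Both terms of $D_j(S)$ are nonnegative and bounded, and the maximum is attained in a fixed bounded set. Clearly $D(W')\le D(W)$ if $W'\subset W$. Lemma~\ref{almost}(c) gives
\begin{equation}\label{free}
D(W)\ls h\quad\text{if }I(W)=\emptyset .
\end{equation}
In a fixed window, write $D_j:=D_j(S)$ with $S=I(W)$. Replacing $Q_j,E_j,f_j$ by $Q,E,f_j^\circ$ produces a number $D_j^\circ=D_j+O(|W|)$. Testing its maximum with $e_j^\circ+\lambda(e-e_j^\circ)$ yields
\begin{equation}\label{gap}
\la\nabla_eQ(f_j^\circ),e_j^\circ-e\ra\le D_j^\circ/\lambda+\lambda|e_j^\circ-e|^2\qquad(e\in E(S),\ 0<\lambda\le1).
\end{equation}

Given a bounded $v^*$ with $v_S^*=0$, let $e^*$ minimize $Q(v^*,\cdot)$ over $E(S)$. The point $f^*:=(v^*,e^*)$ is bounded by strong convexity. Put
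\[
B(f):=Q(f)-Q(f^*)-\la\nabla_vQ(f^*),v-v^*\ra,\qquad B_j:=B(f_j^\circ).
\]
For $e\in E(S)$ we have $\la\nabla_eQ(f^*),e-e^*\ra\ge0$. Therefore
\begin{equation}\label{B}
B(v,e)\asymp|f-f^*|^2+\la\nabla_eQ(f^*),e-e^*\ra,\qquad B(v',e)\ls B(v,e)+|v'-v^*|^2 .
\end{equation}
Modifications preserve $\sum_Wv_j$, so Lemma~\ref{almost}(a) also holds with $B$ in place of $Q$.

\begin{lemma}[defect and oscillation]\label{osc}
For all $j,j'\in W$,
\[
|f_j^\circ-f_{j'}^\circ|^2\ls D_j+D_{j'}+|W|,\qquad D_j\ls B_j+|W|,\qquad B_j\ls D_j+B_{j'}+|W|.
\]
Consequently $|\zeta_j-\zeta_{j'}|^2\ls D(W)+|W|$.
\end{lemma}
\pf Put $X:=|f_j^\circ-f_{j'}^\circ|$. Strong convexity gives $X^2\ls\la\nabla Q(f_j^\circ)-\nabla Q(f_{j'}^\circ),f_j^\circ-f_{j'}^\circ\ra$. In this product, the components $v_i$ with $i\in S$ contribute $O(X\sqrt{D_j+D_{j'}})$. Those with $i\notin S$ contribute $O(X|W|)$ by Lemma~\ref{almost}(b). The $e$-components contribute at most $(D_j^\circ+D_{j'}^\circ)/\lambda+2\lambda X^2$ by \eqref{gap}. A small fixed $\lambda$ gives the first estimate.

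For $e\in E(S)$, Young's inequality and the optimality of $e^*$ give
\[
\la\nabla_eQ(f_j^\circ),e_j^\circ-e\ra-|e_j^\circ-e|^2\le\la\nabla_eQ(f^*),e_j^\circ-e^*\ra+O(|f_j^\circ-f^*|^2).
\]
Since $|v_{j,S}|\le|f_j^\circ-f^*|$, the second estimate follows from \eqref{B}.

By \eqref{B} and \eqref{gap} with $e=e^*$ and $\lambda=1$, we have $B_j\ls D_j^\circ+|f_j^\circ-f^*|^2\ls D_j^\circ+X^2+B_{j'}$. The first two estimates now give the third. Finally, up to $O(|W|)$, the vector $\zeta_j$ is the image of $f_j^\circ$ under a uniformly Lipschitzian affine map that depends only on $W$. \qed

The next lemma is the main step. It shows that the defect decays between two short periods in each of which all the relevant constraints are touched.

\begin{lemma}[decay between full contacts]\label{decay}
There is an integer $K$, independent of $k$ and $W$, with the following property. Let $W'$ and $W''$ consist of the first and the last $\sigma\ge1$ indices of a window $W$, and let $I(W')=I(W'')=I(W)=S$. If $l\in W$ is at distance at least $K\sigma$ from both $W'$ and $W''$, then
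\[
D_l(S)\le\tfrac14\big(D(W')+D(W'')\big)+O(|W|).
\]
\end{lemma}
\pf We use two large parameters $K$ and $L$. Until they are fixed at the end, all implicit constants are independent of both. Put
\[
N:=\#W\ge2K\sigma,\qquad\Delta:=D(W')+D(W''),\qquad\delta_0^2:=\Delta/K+|W|.
\]
Define $B$ using $v_S^*=0$ and $v_i^*=(s_{i\beta}-s_{i\alpha})/(t_\beta-t_\alpha)$ for $i\notin S$. Each $s_i$ with $i\in S$ vanishes somewhere in $W'$ and somewhere in $W''$, so
\begin{equation}\label{ends}
|s_{\alpha,S}|+|s_{\beta,S}|\ls\sigma h\sqrt\Delta .
\end{equation}

\step{1}{Estimating the mean of $B_j$.} Use $(v^*-s_{\alpha,S}/(\sigma h),e_\alpha^\circ)$ in the first $\sigma$ steps and $(v^*+s_{\beta,S}/(\sigma h),e_\beta^\circ)$ in the $\sigma$ steps preceding $\beta$. Keep step $\beta$, and use $f^*$ in all other steps. Thus $s_S$ moves linearly to zero, rests there, and moves linearly to $s_{\beta,S}$, while the other slacks follow their chords. This is an $N$-modification. By Lemmas~\ref{almost}(a) and~\ref{osc}, \eqref{B} and \eqref{ends},
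\[
\sum_WB_j\ls\sigma(\Delta+B_\alpha+B_\beta)+N|W|\ls\sigma\Delta+\sigma\min_WB_j+N|W|.
\]
We have $\sigma\min_WB_j\le K^{-1}\sum_WB_j$, so this term is absorbed when $K$ is large. Using Lemma~\ref{osc} once more, we get
\begin{equation}\label{mean}
\sum_WB_j\ls N\delta_0^2,\qquad B_\alpha+B_\beta\ls K\delta_0^2 .
\end{equation}

\step{2}{Separating cheap faces from expensive ones.} For $I\subset S$, let $\kappa(I)$ be the minimum of $B(v^*,\cdot)$ on $E(I)$. It is attained at a bounded point $e(I)$, and $\kappa(I_j)\ls B_j$ by \eqref{B}. There are at most $2^m$ values $\kappa(I)$. So we can choose $\delta^2=L^\iota\delta_0^2$ with $0\le\iota\le2^m$ such that none of them lies in $(\delta^2,L\delta^2]$. We claim that
\begin{equation}\label{claim}
B_l\ls\delta^2 .
\end{equation}
Since $B_l$ is bounded, we may assume $\delta\le1$.

Call $j\in W$ {\em cheap} if $\kappa(I_j)\le\delta^2$. Let $j_1$ be the last cheap index with $j_1\le l$, or $\alpha$ if there is none. Let $j_2$ be the first cheap index with $j_2>l$, or $\beta$ if there is none. Put $q:=j_2-j_1$ and $\Gamma:=\sum_{j_1\le j<j_2}B_j$. No index strictly between $j_1$ and $j_2$ is cheap, so
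\begin{equation}\label{run}
(q-1)L\delta^2\ls\Gamma\ls N\delta^2 .
\end{equation}
By \eqref{mean}, $\sum_W|v_j-v^*|\le c_0N\delta$ for a constant $c_0>0$. Let $\hat v_i:=v_i^*$ if $|v_i^*|\ge8c_0\delta$, and $\hat v_i:=0$ otherwise. Then $\hat v_S=0$ and $|\hat v-v^*|\ls\delta$. Set
\[
\chi:=(s_{j_2}-s_{j_1})/h-q\hat v,\qquad M:=q+\lceil|\chi|/\delta\rceil .
\]
The Cauchy--Schwarz inequality and \eqref{run} give
\begin{equation}\label{M}
M\ls q+\sqrt{q\Gamma}/\delta\ls\sqrt{qN}\ls N\sqrt{1/K+1/L}.
\end{equation}
For large $K$ and $L$ we thus have $q\le M\le N/100$. In particular $(j_1,j_2)\ne(\alpha,\beta)$, so at least one of $j_1,j_2$ is cheap.

\step{3}{Slowing down.} Replace the steps $j_1,\ldots,j_2-1$ by $2M$ new steps. The slacks outside $S$ move with the constant velocities $\hat v_i+\chi_i/(2M)$. The vector $s_S$ follows two segments, each at constant speed. The first goes from $s_{j_1,S}$ to the componentwise minimum of $s_{j_1,S}$ and $s_{j_2,S}$, and the second goes from there to $s_{j_2,S}$. The constraints in $I_{j_1}$ are active on the first segment, and those in $I_{j_2}$ on the second. We use $e(I_{j_1})$ and $e(I_{j_2})$ on them, respectively.

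If both indices are cheap, each segment gets $M$ steps. Each segment has length at most $h|\chi|\le hM\delta$, so $B\ls\delta^2$ at every new step.

If $j_1$ is not cheap, then $j_1=\alpha$ and $M\ge q\ge K\sigma$. We then give $\sigma$ steps to the first segment and $2M-\sigma\ge M$ steps to the second. The first segment has length at most $|s_{\alpha,S}|$. By \eqref{ends} and \eqref{mean}, the sum of $B$ over it is $O(\sigma K\delta^2)=O(M\delta^2)$. The case when $j_2$ is not cheap is symmetric. In all cases the new terms are bounded, and the sum of $B$ over them is $O(M\delta^2)$.

\step{4}{Recovering the lost time.} We must remove $2M-q\le N/50$ steps. Between the nodes $\alpha+N/4$ and $\beta-N/4$ there are at least $N/8$ disjoint pairs of steps $(j,j+1)$ that avoid $[j_1,j_2]$. By \eqref{mean}, at least half of them satisfy $B_j+B_{j+1}\ls\delta^2$. Replace each of $2M-q$ such pairs by the single step
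\[
(v_j+v_{j+1}-\hat v,\ e_j^\circ).
\]
At this step $B\ls\delta^2$ by \eqref{B}.

A surviving node $j$ now has position $j+\vartheta_j$ and slack $s_j+h\vartheta_j\hat v$, where $|\vartheta_j|\le2M$ and $\vartheta_{\beta+1}=0$. Its slacks in $S$ are unchanged. We check that the others remain nonnegative. If $\hat v_i>0$ and $\vartheta_j<0$, then a merged pair precedes $j$. Hence $j-\alpha\ge N/4$, and
\[
s_{ij}/h\ge(j-\alpha)\hat v_i-c_0N\delta\ge N\hat v_i/8\ge|\vartheta_j|\hat v_i .
\]
If $\hat v_i<0$ and $\vartheta_j>0$, then a merged pair follows $j$. Hence $\beta-j\ge N/4$, and the same computation backward from $s_{i\beta}\ge0$ applies. At the nodes inserted in Step~3, the slacks outside $S$ interpolate linearly between nonnegative values. We have thus built a $4M$-modification.

\step{5}{Comparing costs.} All deleted terms $B_j$ are nonnegative, and $|W|\le\delta^2$. So Lemma~\ref{almost}(a) and \eqref{M} give
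\[
\Gamma\ls M\delta^2\ls q\delta^2+\delta\sqrt{q\Gamma}.
\]
Hence $\Gamma\ls q\delta^2$, and \eqref{run} yields $(q-1)L\ls q$. Fix $L$ so large that this forces $q=1$. Then $B_l=\Gamma\ls\delta^2$, which is \eqref{claim}. By Lemma~\ref{osc},
\[
D_l\le cL^{2^m}(\Delta/K+|W|)
\]
with $c$ independent of $K$. It remains to fix a sufficiently large $K\ge4cL^{2^m}$. \qed

\begin{theorem}[mesh-independent regularity]\label{dreg}
For every integer $\nu\ge0$ with $\tau:=2^\nu h\le\tau_0/6$,
\[
h\sum_{j<k-2^\nu}|\zeta_{j+2^\nu}-\zeta_j|^2\ls\tau\Big(\log\frac1\tau\Big)^{m-1}.
\]
\end{theorem}
\pf A {\em block of order} $\iota$ is a window with $2^\iota+1$ indices. For $\iota\ge1$ it splits into two blocks of order $\iota-1$ that share its midpoint. Repeated splitting produces its {\em descendants}, among which we count the block itself. Let $\nu_0$ be the largest possible order. Then $\nu<\nu_0$ and $\lambda:=\nu_0-\nu+1\ls\log(1/\tau)$.

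\step{1}{Summing over full blocks.} Call a descendant $V$ of a block $W$ {\em full} if $I(V)=I(W)$. List the full descendants of one order from left to right as $V_1,V_2,\ldots$, and put $K':=2K+1$. Apply Lemma~\ref{decay} to the smallest window $W_i$ containing $V_{i-K'}$ and $V_{i+K'}$. It gives
\[
D(V_i)\le\tfrac14\big(D(V_{i-K'})+D(V_{i+K'})\big)+O(|W_i|).
\]
For the first and last $K'$ blocks, use $D(V_i)\le D(W)$. The windows $W_i$ have bounded overlap. Summing and absorbing, we obtain
\begin{equation}\label{full}
\sum_iD(V_i)\ls D(W)+|W|.
\end{equation}

\step{2}{Induction on the number of constraints.} For a block $W$ of order at least $\nu$, let $\Sigma(W)$ be the sum of $D(V)+|V|$ over its descendants $V$ of order $\nu$. If $I(W)=\emptyset$, then $\Sigma(W)\ls|W|$ by \eqref{free}. We claim that, for $1\le p\le m$,
\begin{equation}\label{ind}
\Sigma(W)\ls\lambda^{p-1}\big(D(W)+|W|\big)\quad\text{if }\#I(W)\le p .
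\end{equation}
Let $\mathcal V$ be the family of maximal nonfull descendants of order at least $\nu$. Each descendant of order $\nu$ is full or descends from a member of $\mathcal V$. Hence \eqref{full} gives
\[
\Sigma(W)\ls D(W)+|W|+\sum_{V\in\mathcal V}\Sigma(V).
\]
The members of $\mathcal V$ satisfy $\#I(V)\le p-1$ and $\sum_{\mathcal V}|V|\le2|W|$. This proves \eqref{ind} for $p=1$. Each $V\in\mathcal V$ is half of a full block. Applying \eqref{full} at each of at most $\lambda$ orders gives $\sum_{\mathcal V}D(V)\ls\lambda(D(W)+|W|)$, and the induction step follows.

\step{3}{Conclusion.} Choose $O(1)$ blocks of order $\nu_0$ such that each pair $j,j+2^\nu$ lies in one of them. In that block, the two indices belong to equal or adjacent descendants of order $\nu$. Adjacent descendants share an index, and each descendant is involved in $O(2^\nu)$ pairs. By Lemma~\ref{osc}, \eqref{ind} and the boundedness of $D$, we get $\sum_j|\zeta_{j+2^\nu}-\zeta_j|^2\ls2^\nu\lambda^{m-1}$. \qed

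\section{Error Estimates for Optimal Solutions}\label{secerr}

\noindent{\bf Proof of Theorem~\ref{main}.}

\step{1}{Regularity of the minimizer.} Lipschitz continuity was proved in Proposition~\ref{lip}. Given $\tau\le\tau_0/6$, take $k=\lceil2^\nu T/\tau\rceil$ with $\nu\to\infty$. Then $2^\nu h\le\tau$ and $2^\nu h\to\tau$. The functions $\zeta^k(\cdot+2^\nu h)-\zeta^k$ converge weakly to $\bar\zeta(\cdot+\tau)-\bar\zeta$ on $[0,T-\tau]$. So Theorem~\ref{dreg} gives \eqref{besov}.

\step{2}{The cost of correcting the slacks.} Let $z_j,\zeta_j$ be bounded with $z_{j+1}-z_j=O(h)$, and let $\rho_0,\ldots,\rho_k\in\R^m$. Suppose that
\begin{equation}\label{hyp}
h\sum|\zeta_j-\zeta_{j-1}|^2\ls\gamma_k,\qquad|\rho_j|\ls h,\qquad\sum|\rho_j|^2\ls h\gamma_k .
\end{equation}
Obtain $\zeta_j'$ from $\zeta_j$ by subtracting $(\rho_{j+1}-\rho_j)/h$ from its $\dot b$-component. Then
\begin{equation}\label{corr}
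h\sum|\zeta_j'-\zeta_j|^2+\Big|h\sum\big[\ell(t_j,z_j,\zeta_j')-\ell(t_j,z_j,\zeta_j)\big]\Big|\ls\gamma_k .
\end{equation}
The bound on the first sum is immediate, and it controls the Taylor remainder in the second. With $\psi_j:=\nabla_{\dot b}\ell(t_j,z_j,\zeta_j)$, the linear term is
\[
-\sum\la\psi_j,\rho_{j+1}-\rho_j\ra=\sum\la\psi_j-\psi_{j-1},\rho_j\ra+O(h).
\]
Since $|\psi_j-\psi_{j-1}|\ls h+|\zeta_j-\zeta_{j-1}|$, this is $O(\gamma_k)$ by the Cauchy--Schwarz inequality.

\step{3}{From continuous to discrete time.} The multiplier $\bar\eta$ is bounded by Lemma~\ref{loc}(a). Let $\eta_j,u_j,\zeta_j,v_j$ be the means of $\bar\eta,\bar u,\bar\zeta,\dot{\bar s}$ over $[t_j,t_{j+1}]$. Estimate \eqref{besov} also holds for $\dot{\bar s}=\dot{\bar b}-\dot{\bar A}\bar x-\bar A\dot{\bar x}$. Jensen's inequality and integration over shifts $\tau\le2h$ give
\begin{equation}\label{avg}
\sum_{j<k}\int_{t_j}^{\min\{t_j+2h,T\}}\big(|\bar\zeta-\zeta_j|^2+|\dot{\bar s}-v_j|^2\big)dt\ls\gamma_k .
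\end{equation}
Put $\rho_{ij}:=\bar s_i(t_j)$ if $j<k$ and $\bar s_i$ has a zero $t^*\in[t_j,t_{j+1}]$. Otherwise put $\rho_{ij}:=0$. Then $|\rho_j|\ls h$, and $\rho_0=0$ for large $k$. If such a zero exists and $j\le k-2$, then $\bar s_i\ge0$ implies
\[
\rho_{ij}\le\bar s_i(t_j)-2\bar s_i(t^*)+\bar s_i(2t^*-t_j)\le\int_{t_j}^{t_j+2h}|\dot{\bar s}-v_j|\,dt .
\]
Hence \eqref{avg} yields \eqref{hyp}, and \eqref{corr} holds with the nodes $\bar z(t_j)$.

Set $a_j:=\bar a(t_j)$ and $s_j:=\bar s(t_j)-\rho_j$. Compute $x_j$ from \eqref{euler} and put $b_j:=s_j+A_jx_j$. This pair, denoted by $(\hat z^k,\hat u^k)$, is discrete feasible, because $\eta_{ij}>0$ implies $s_{ij}=0$. Since $g$ is affine in $u$, the mean of $\dot{\bar x}$ over $[t_j,t_{j+1}]$ is $g(\bar x(t_j),u_j)-A_j^*\eta_j+O(h)$. Gronwall's inequality therefore gives $\hat z_j^k=\bar z(t_j)+O(h)$ and $\hat\zeta_j^k=\zeta_j'+O(h)$.

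Expand $\ell(t_j,\bar z(t_j),\cdot)$ around the mean $\zeta_j$. The linear term integrates to zero, so by \eqref{avg} the running cost of $(\bar z,\bar u)$ is $h\sum\ell(t_j,\bar z(t_j),\zeta_j)+O(\gamma_k)$. Together with \eqref{corr}, this gives
\begin{equation}\label{upper}
\|\hat\zeta^k-\bar\zeta\|_2^2+\big|J_k[\hat z^k,\hat u^k]-\bar J\big|\ls\gamma_k .
\end{equation}

\step{4}{From discrete to continuous time.} Now let $z_j,s_j,v_j,\eta_j,\zeta_j$ refer to the solution $(z^k,u^k)$ of $(P_k^\theta)$. Put $\rho_0:=0$. Put $\rho_{i,j+1}:=s_{i,j+1}$ if $s_{ij}=0$, and $\rho_{i,j+1}:=0$ otherwise. Then $|\rho_j|\ls h$. If $s_{ij}=0$ and $j\ge1$, then $v_{i,j-1}\le0$, and so
\[
\rho_{i,j+1}\le h|v_{ij}-v_{i,j-1}|\ls h\big(|\zeta_j-\zeta_{j-1}|+h\big).
\]
Thus \eqref{hyp} holds by Theorem~\ref{dreg} with $\nu=0$.

Let $\tilde s$ be the linear interpolant of $s_j-\rho_j$, and let $\tilde a_i:=a_i^k/|a_i^k|$. Solve $\dot{\tilde x}=g(\tilde x,u^k)-\tilde A^*\eta^k$ with $\tilde x(0)=x_0$, and put $\tilde b:=\tilde s+\tilde A\tilde x$. If $\eta_{ij}>0$, then $\tilde s_i$ vanishes on all of $[t_j,t_{j+1}]$. Hence $(\tilde z,u^k)$ is feasible for $(P)$.

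On $(t_j,t_{j+1})$ we have $\tilde z=z_j+O(h)$ and $\tilde\zeta=\zeta_j'+O(h)$. Lemma~\ref{loc}(b) and \eqref{corr} give $\bar J\le J[\tilde z,u^k]\le J_k[z^k,u^k]+O(\gamma_k)$. Therefore
\begin{equation}\label{lower}
\min(P_k^\theta)\ge\bar J-O(\gamma_k).
\end{equation}

\step{5}{Conclusion.} Let $T\ve/2\le r^2$. The feasible set of $(P_k)$ is then a closed subset of that of $(P_k^\theta)$, and it contains $(\hat z^k,\hat u^k)$ for large $k$. So $(P_k)$ has optimal solutions. For any of them put $X:=\|\bar\zeta^k-\bar\zeta\|_2^2$, and note that $h\sum_{j<k}|\bar z^k_j-\bar z(t_j)|^2\le T^2X$. With $\theta=1/(4T^2)$, estimates \eqref{lower} and \eqref{upper} give
\[
J_k[\bar z^k,\bar u^k]+\tfrac14X\ge\bar J-O(\gamma_k),\qquad J_k[\bar z^k,\bar u^k]+\tfrac12X\le\bar J+O(\gamma_k).
\]
These two inequalities imply \eqref{rate}. Assertion (iii) follows from \eqref{upper} and from \eqref{lower} with $\theta=0$. \qed

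\section{An Example with Nested Chattering}\label{secex}

\begin{theorem}[logarithmic factors are necessary]\label{sharp}
For each $m\ge4$ there are a problem $(P)$ with $C^\infty$ data and an i.l.m.\ with orthonormal normals $\bar a_i$ for which {\rm(H1)--(H4)} hold and $\dot{\bar x}$ is not of bounded variation. Moreover, there is $c>0$ such that, for infinitely many $k$, every arc $x^k$ that is piecewise linear on the uniform partition with $k$ steps satisfies
\[
\|\dot x^k-\dot{\bar x}\|_2^2\ge c\,k^{-1}(\log k)^{m-3}.
\]
\end{theorem}
\pf Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$, let $p:=m-2$, and let $\lambda>0$ be small. Put $o_j:=e_{m-1}+je_m$ and $n_j:=\lambda(e_{j+1}+\ldots+e_p)$, with $n_p=0$. Consider the velocities
\[
V_1:=-e_1+n_1,\qquad V_j^+:=o_j-e_j+n_j,\qquad V_j^-:=-o_j+e_1+n_j\qquad(2\le j\le p).
\]
Their sets $I(V)$ of zero coordinates are $\{m-1,m\}$, $\{1,\ldots,j-1\}$ and $\{2,\ldots,j\}$, respectively. Let $\eta(V)$ be the indicator vector of $I(V)$.

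\step{1}{Constructing the path.} For $1\le j\le p$ and $\tau>0$ we define a motion $\Pi_j(\tau)$ in $\R^m_+$ of duration $T_j\tau$. It starts with $s_1=\tau$ and $s_2=\ldots=s_j=s_{m-1}=s_m=0$, and it ends with all these coordinates equal to zero. Meanwhile $s_{j+1},\ldots,s_p$ grow at rate $\lambda$.

The motion $\Pi_1(\tau)$ uses $V_1$ for time $\tau$, so $T_1=1$. For $j\ge2$, the motion $\Pi_j(\tau)$ begins with $\Pi_{j-1}(\tau)$. After it, $s_j=\rho_j\tau$ with $\rho_j:=\lambda T_{j-1}$. Next use $V_j^+$ and then $V_j^-$, each for time $\rho_j\tau$. This restores the starting configuration with $\rho_j\tau$ in place of $\tau$. Repeat the cycle infinitely often. For small $\lambda$, induction shows that all $\rho_j<1$ and $T_j=(T_{j-1}+2\rho_j)/(1-\rho_j)$.

Let $\bar s$ be the motion $\Pi_p(1)$ on $[0,T]$, where $T:=T_p$. It is Lipschitzian and starts at $e_1$. On each piece with velocity $V$, the coordinates $\bar s_i$ with $i\in I(V)$ vanish.

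\step{2}{Excluding mixtures.} Let $\Omega$ be the finite set of pairs $(V,\eta(V))$, and let
\[
\mathcal C:=\{(v,\eta)\mid v_i\eta_i=0\text{ for all }i\}.
\]
We claim that no convex combination of two or more points of $\Omega$ with positive weights lies in $\mathcal C$. Suppose one does. Then its velocity $v$ vanishes on the union $S$ of the zero sets involved.

Assume first that $V_1$ does not occur. If both signs occur, then $1\in S$ and $v_1>0$. If only one sign occurs, let $j$ be the least subscript used. For the sign $+$ we have $j\in S$ and $v_j<0$. For the sign $-$ we have $j+1\in S$ and $v_{j+1}>0$. Each case is a contradiction.

If $V_1$ occurs, then $v_{m-1}=0$, so both signs occur. Hence $S=\{1,\ldots,q\}\cup\{m-1,m\}$ with $2\le q\le p$. Only $V_1$, the $V_j^-$ with $j\le q$, and the $V_j^+$ with $j\le q+1$ can be involved. On each of them the functional
\[
\phi(v):=\tfrac14v_1+p(v_2+\ldots+v_q)+\big(q+\tfrac12\big)v_{m-1}-v_m
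\]
is at most $-\frac14+\lambda p^2$, which is negative for small $\lambda$. But $v_S=0$ gives $\phi(v)=0$. This proves the claim.

\step{3}{Constructing the cost.} For $y\in\Omega$, let $X_y\subset\R^{2m}$ be the smallest coordinate subspace containing $y$. For each $i$, exactly one of the coordinates $v_i,\eta_i$ of $y$ is nonzero. Hence $X_y\subset\mathcal C$, and the two sets coincide near $y$.

The zero sets are distinct, so Step~2 shows that $X_y$ misses ${\rm co}(\Omega\setminus\{y\})$. By separation, there is $\pi_y\perp X_y$ with $\la\pi_y,y'\ra<0$ for all $y'\in\Omega\setminus\{y\}$. Step~2 also shows that the distance $\kappa$ between ${\rm co}\,\Omega$ and $\mathcal C\setminus\bigcup_yX_y$ is positive. Define
\[
Q_0(Y):=\max\Big\{{\rm dist}(Y,{\rm co}\,\Omega)-\kappa+\ve|Y|^2,\ \ \max_{y\in\Omega}\big(\la\pi_y,Y\ra+\ve|Y-y|^2\big)\Big\}.
\]
Then $Q_0\ge0$ on $\mathcal C$. For small $\ve>0$, only the term indexed by $y$ is active near $y\in\Omega$, and $Q_0(y)=0$.

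The function $Q_0-\ve|\cdot|^2$ is convex, globally Lipschitzian, and affine near each point of $\Omega$. Convolve it with an even nonnegative mollifier of small support, and add back $\ve|\cdot|^2$. The result is a smooth function $Q\ge Q_0$ that vanishes on $\Omega$. Its Hessian is bounded and at least $2\ve\,{\rm Id}$.

Take $n=m$, $U=\{0\}$, $g=0$, $\varphi=0$, $x_0=0$, $A(0)={\rm Id}$ and $b(0)=e_1$. Let $\Theta(a)$ be a smooth field of invertible matrices equal to $(A^*)^{-1}$ near $A={\rm Id}$, and put
\[
\ell:=Q\big(\dot b-\dot Ax-A\dot x,\,-\Theta(a)\dot x\big)+|\dot a|^2+|u|^2 .
\]
Assumptions (H1)--(H3) hold. By Step~1, the pair given by $\bar A={\rm Id}$, $\dot{\bar x}=-\eta(\dot{\bar s})$ and $\bar b=\bar s+\bar x$ is feasible and has zero cost. It clearly satisfies (H4). For any nearby feasible pair, the argument of $Q$ is $(\dot s,\eta)$. This lies in $\mathcal C$ a.e., because $\dot s_i=0$ a.e.\ on $\{s_i=0\}$. Nearby costs are therefore nonnegative, and our pair is an i.l.m.

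\step{4}{Counting the jumps.} For every choice of integers $\nu_2,\ldots,\nu_p\ge0$, the path contains a separate copy of $\Pi_1(\tau)$ with $\tau=\prod_j\rho_j^{\nu_j}$. This copy is followed by pieces with velocities $V_2^+$ and $V_2^-$, each of duration $\rho_2\tau$. At their common endpoint $t^*$, the first coordinate of $\dot{\bar x}$ jumps by $1$. Hence $\dot{\bar x}$ is not BV.

For large $N$, at least $c'(\log N)^{p-1}$ of these jumps satisfy $\rho_2\tau\ge T/N$, where $c'>0$. If $N\le k<2N$, they lie in distinct intervals of the partition. Let $\vartheta$ be the fractional part of $kt^*/T$. The interval containing $t^*$ contributes at least
\[
h\vartheta(1-\vartheta)\ge\tfrac h4\sin^2(\pi kt^*/T)
\]
to $\|\dot x^k-\dot{\bar x}\|_2^2$. Since $1/N\le t^*/T\le1-1/N$,
\[
\sum_{k=N}^{2N-1}\sin^2(\pi kt^*/T)\ge\frac N2-\frac1{2\sin(\pi t^*/T)}\ge\frac N4 .
\]
Sum over the jumps and average over $k$. As $p-1=m-3$, the asserted bound holds for some $k\in[N,2N)$, for every large $N$. \qed

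\begin{thebibliography}{99}\small
\bibitem{aab} L. Ambrosio, O. Ascenzi and G. Buttazzo, Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands, J. Math. Anal. Appl. 142 (1989).
\bibitem{am} E. Asarin and O. Maler, Achilles and the Tortoise climbing up the arithmetical hierarchy, J. Comput. System Sci. 57 (1998).
\bibitem{bek} A. Bernard and A. El Kharroubi, R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\R^n$, Stochastics Stochastics Rep. 34 (1991).
\bibitem{bv} F. Bernicot and J. Venel, Convergence order of a numerical scheme for sweeping process, arXiv:1009.2837.
\bibitem{ccmn} T. H. Cao, G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization and discrete approximation of sweeping processes with controlled moving sets and perturbations, J. Differential Equations 274 (2021); arXiv:2002.05416.
\bibitem{ccmn2} T. H. Cao, G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of fully controlled sweeping processes, J. Differential Equations 295 (2021); arXiv:2012.11722.
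\bibitem{cmnp} T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, arXiv:2610.13327.
\bibitem{cv} F. H. Clarke and R. B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc. 289 (1985).
\bibitem{chhm} G. Colombo, R. Henrion, N. D. Hoang and B. S. Mordukhovich, Optimal control of the sweeping process over polyhedral controlled sets, J. Differential Equations 260 (2016); arXiv:1506.04662.
\bibitem{dmn} Y. Dang, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed implicit sweeping process by constrained discontinuous controls, arXiv:2610.21384.
\bibitem{dh} A. L. Dontchev and W. W. Hager, The Euler approximation in state constrained optimal control, Math. Comp. 70 (2001).
\bibitem{fuk} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992).
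\bibitem{hjm} R. Henrion, A. Jourani and B. S. Mordukhovich, Controlled polyhedral sweeping processes: existence, stability, and optimality conditions, arXiv:2112.01728.
\bibitem{m95} B. S. Mordukhovich, Discrete approximations and refined Euler--Lagrange conditions for nonconvex differential inclusions, SIAM J. Control Optim. 33 (1995).
\bibitem{mor} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977).
\bibitem{nour} C. Nour, Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm, arXiv:2606.04639.
\end{thebibliography}
\end{document}
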